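# Stability limits of index heuristics for job scheduling with interruptible setups: One, two and three reward rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Tian and Shone introduced the $K$-stop heuristics for a server that travels between $d$ queues on a network and may interrupt any setup. They proved stability at traffic intensity $\rho<1$ when all job types are identical. We study how far this guarantee extends, according to the number of distinct reward rates $c_i\mu_i$ (holding cost times processing rate).

With one reward rate, every $K$-stop heuristic is stable on every network. With two rates in the ratio $1+\varepsilon$, of which the larger belongs to a single job type, the 1-stop heuristic is stable in every system of size $d$ and intensity $\rho$ if and only if $\varepsilon\le(1-\rho)/(2^{d-1}\rho)$. If $h$ types have the larger rate, the condition remains sufficient with $2^{d-1}+2h$ in place of $2^{d-1}$. With three rates there may be no tolerance at all. Whenever $d\,2^{2-d}<\rho<1$, there is a fixed homogeneous system on a tree in which arbitrarily small changes to the holding costs make a queue grow linearly, almost surely, for every $K$.

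*Keywords:* Job scheduling; index heuristics; stability; polling systems

## 1 Introduction

A server that needs time to switch between queues must limit its switching in order to keep up with demand. For many classical rules, a traffic intensity below one is enough. Examples include exhaustive cyclic polling (Altman et al. (1992)), clear-a-fraction policies (Perkins and Kumar (1989)) and exhaustive service with greedy routing (Foss and Last (1996)). Natural rules can nevertheless fail in multi-machine networks (Kumar and Seidman (1990), Dai and Jennings (2004)). Max-weight scheduling, which ignores setup times, can lose throughput when they are present (Çelik et al. (2016)).

The closest work to ours is Tian and Shone (2025). In their model a setup is a walk through a network, and the server may abandon it at any moment. Their $K$-stop heuristics extend the reward-rate indices of Duenyas and Van Oyen (1996) to routes with up to $K$ stops, and choose the route afresh after every event. The indices account for setup times, and the heuristics include tests intended to protect stability. Theorem 2.2 of that paper shows that some policy is stable whenever $\rho<1$. Theorem 3.5 shows that the heuristics are stable when all job types have the same arrival rate, processing rate and holding cost. Heterogeneous systems are examined by simulation. We know of no later stability result for these heuristics; the related model in Tian and Shone (2026) has a finite state space.

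We show that stability can be lost in two ways, both of which depend on abandoned setups. The server can be passed from one attractive queue to the next without reaching any of them. It can also oscillate across a single edge, because the rules applied at its two ends disagree. Our contributions, all for $\rho<1$, are these:

- We prove that equality of the products $c_i\mu_i$ is enough for stability, for every $K$ and every network (Theorem 4.1).
- For $K=1$ and two reward rates, we find the exact worst-case stability threshold when one job type has the larger rate. Over all two-rate systems we determine it to within a factor $1+d\,2^{2-d}$. Each additional demand point halves the exact threshold (Theorem 4.3).
- We show that if $d\ge3$ and some job type has load above $2^{2-d}$, then on a suitable tree three arbitrarily close reward rates defeat every $K$-stop heuristic (Theorem 4.4). Thus, at every load, there is a homogeneous system for which the guarantee of Tian and Shone extends to no neighborhood of the cost vector (Corollary 4.5).

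Section 2 gives the model and Section 3 describes the heuristics. Section 4 states and explains the results, and Section 5 concludes. The longer proofs are in the appendices.

## 2 Problem Formulation

We use the continuous-time version of the model of Tian and Shone (2025). The network is a finite connected graph with distance function $\delta$. It contains demand points $D=\{1,\dots,d\}$, where $d\ge2$, and its other nodes are called intermediate stages. Independent Poisson streams bring jobs to the demand points at rates $\lambda_i>0$. Each job at $i$ costs $c_i>0$ per unit time.

A state $\mathbf x=(v,(x_1,\dots,x_d))$ records the server's node and the queue lengths. If the server stays at a non-empty demand point $i$, it completes jobs at rate $\mu_i$. If it attempts to move to a neighboring node, it processes nothing and the move occurs at rate $\tau$. We write

$$q_i=c_i\mu_i,\qquad \rho_i=\lambda_i/\mu_i,\qquad \rho=\sum_i\rho_i,\qquad |\mathbf x|=\sum_i x_i,$$

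and call $q_i$ the *reward rate* of $i$. **We assume $\rho<1$ throughout.**

A stationary policy is *stable* if, from every initial state,

$$\limsup_{t\to\infty}\frac1t\,\mathbb E\int_0^t|\mathbf x(u)|\,du<\infty .$$

For a function $U$ of the state, the *drift* $\mathcal GU(\mathbf x)$ is the sum, over the transitions out of $\mathbf x$, of the transition rate times the change in $U$. For example, the workload $W=\sum_i x_i/\mu_i$ has drift $\rho-1$ while the server is processing and $\rho$ otherwise. We use a standard form of the Foster–Lyapunov criterion (see Meyn and Tweedie (1993)). The letters $C,C'$ denote positive constants that may change from line to line.

**Lemma 2.1.** *Suppose that $U(\mathbf x)\ge|\mathbf x|/C$, that no transition increases $U$ by more than $C$, and that $\mathcal GU\le-\eta<0$ outside a finite set. Then the policy is stable.*

*Proof.* Replace each increment $\Delta U$ by $\max\{\Delta U,-B\}$. Positive transition rates are bounded away from zero and their total is bounded above. Hence, for large $B$, the truncated increments still have drift at most $-\eta$ outside the finite set. They are bounded and dominate the true increments, and $U\ge0$. It follows that $\mathcal G(U^2)\le-2\eta U+C'$ at all states. Dynkin's formula gives $2\eta\,\mathbb E\int_0^tU(\mathbf x(u))\,du\le U(\mathbf x(0))^2+C't$. $\square$

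## 3 Index heuristics

### 3.1 The $K$-stop heuristic

We restate the algorithm of Tian and Shone (2025, Section 3.2). A *sequence* is a list $s=(s_1,\dots,s_{|s|})$ of between 1 and $K$ distinct demand points, with $s_1\ne v$. Put $s_0=v$, $\ell_k=\sum_{i\le k}\delta(s_{i-1},s_i)$ and $\ell=\ell_{|s|}$. Suppose that, in a fluid model, the server idles for time $t$ and then empties the queues of $s$ in turn. The time spent at $s_k$ is

$$T_k=\frac{x_{s_k}+\lambda_{s_k}\big(t+\ell_k/\tau+\sum_{i<k}T_i\big)}{\mu_{s_k}-\lambda_{s_k}} .$$

The average reward and the fraction of time spent processing are

$$\psi(\mathbf x,s,t)=\frac{\sum_k q_{s_k}T_k}{t+\ell/\tau+\sum_kT_k},\qquad \xi(\mathbf x,s,t)=\frac{\sum_k T_k}{t+\ell/\tau+\sum_kT_k}.$$

The *index* of $s$ is $\psi(\mathbf x,s,0)$. Only sequences with $\partial\psi/\partial t\le0$ at $t=0$ are considered. The eligible sequences among them are determined as follows, with $t=0$.

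**Rule 1 (at a non-empty demand point).** A sequence is eligible if, for every $k$ with $v\notin\{s_1,\dots,s_k\}$,

$$\frac{\sum_{i\le k}q_{s_i}T_i}{(\ell_k+\delta(s_k,v))/\tau+\sum_{i\le k}T_i}\ \ge\ \rho\,\frac{\sum_{i\le k}q_{s_i}T_i}{\sum_{i\le k}T_i}+(1-\rho)q_v .$$

**Rule 2 (elsewhere).** A sequence has *high priority* if $\xi(\mathbf x,s,0)\ge\rho$ and, when $|s|\ge2$, also $\xi(\mathbf y,s,0)\ge\rho$. Here $\mathbf y$ is $\mathbf x$ with the server placed at $s_1$. If there are high-priority sequences, they are the eligible ones. Otherwise all considered sequences are eligible.

The server stays where it is if no sequence is eligible. Otherwise it selects an eligible sequence of largest index and attempts one step along a shortest path to $s_1$, which we call the *target*. Our results hold for any fixed way of breaking ties. Multiplying all costs by a constant does not affect the decisions.

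### 3.2 Basic properties

For $j\in D$ define

$$w_j=\frac{x_j}{\mu_j-\lambda_j},\qquad r_j=\frac{\rho_j}{1-\rho_j},\qquad e_j=\frac{\delta(v,j)}{\tau},\qquad f_j=\frac{e_j}{w_j+r_je_j}.$$

Thus $f_j$ is the ratio of travel time to processing time for a visit to $j$. It is defined unless $e_j=w_j=0$. It is non-decreasing in $e_j$ and non-increasing in $x_j$. The sequence $(j)$ has index $q_j/(1+f_j)$ and has $\xi=1/(1+f_j)$. It always passes the derivative test, because idling has the same effect as increasing $e_j$.

If the server is at a non-empty demand point $v$, we say that $j\ne v$ *calls* when

$$\frac{q_j}{1+2f_j}\ge\rho q_j+(1-\rho)q_v. \tag{1}$$

For a sequence $s$, let $\Pi(s)=\prod_k(1-\rho_{s_k})\ge1-\rho$. A delay in reaching $s_k$ is multiplied by $1/(1-\rho_{s_k})$ by the time the server leaves it. Hence each $T_k$ is affine and non-decreasing in $t$, and

$$\frac{\partial}{\partial t}\sum_kT_k=\frac1{\Pi(s)}-1. \tag{2}$$

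**Lemma 3.1.** *Let $K\ge1$ and $q_{\max}=\max_iq_i$.*

*(a) Under Rule 1 the server attempts to leave if and only if some point calls, and its target is then a point that calls. Only points with $q_j>q_v$ can call.*

*(b) Under Rule 2 the server always attempts to move. If some sequence has index above $\rho q_{\max}$, the selected sequence has the largest index among all sequences.*

*Proof.* Condition (1) is the case $k=1$ of Rule 1, and it is the only condition on $(j)$. Since $f_j>0$, it forces $q_j>q_v$. This proves (a).

The first claim in (b) holds because one-point sequences pass the derivative test. As a ratio of affine functions, $\psi$ is monotone in $t$. By (2), its limit as $t\to\infty$ is at most $(1-\Pi(s))q_{\max}\le\rho q_{\max}$. If the index of $s$ exceeds $\rho q_{\max}$, then $\psi$ is therefore decreasing, and $\xi(\mathbf x,s,0)\ge\psi(\mathbf x,s,0)/q_{\max}>\rho$. For $|s|\ge2$ we have $\psi(\mathbf x,s,t)=\psi(\mathbf y,s,t+e_{s_1})$, so the index at $\mathbf y$ is larger still and $\xi(\mathbf y,s,0)>\rho$. Thus every such sequence is eligible. $\square$

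## 4 Stability results

### 4.1 One reward rate

**Theorem 4.1.** *If $c_1\mu_1=\dots=c_d\mu_d$, then the $K$-stop heuristic is stable for every $K\ge1$ on every network. So is any stationary policy that agrees with it outside a finite set of states.*

The proof is in Appendix A. When the system is congested, each move multiplies the best available ratio of work to distance by a fixed factor. A service completion barely changes this ratio. Its logarithm therefore compensates for the workload that accumulates during travel.

The second sentence of the theorem gives a safeguard for arbitrary costs, in the spirit of the supervisory mechanism of Kumar and Seidman (1990).

**Corollary 4.2.** *Fix any holding costs and any $M<\infty$. The policy that runs the $K$-stop heuristic with the true costs when $|\mathbf x|\le M$, and with costs $1/\mu_i$ otherwise, is stable.*

### 4.2 Two reward rates

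Suppose that $h$ *premium* points have reward rate $1+\varepsilon$ and the other $d-h$ *standard* points have reward rate 1. Here $\varepsilon>0$ and $1\le h\le d-1$.

**Theorem 4.3. (Sharp threshold.)**

*(a) The 1-stop heuristic is stable, on every network and for all rates with traffic intensity $\rho$, if*

$$h=1\ \text{ and }\ \varepsilon\le\frac{1-\rho}{2^{d-1}\rho},\qquad\text{or if}\qquad \varepsilon\le\frac{1-\rho}{(2^{d-1}+2h)\rho}.$$

*(b) Let $d\ge2$, $0<\rho<1$ and $\varepsilon>(1-\rho)/(2^{d-1}\rho)$. There is a system with these parameters, with $h=1$ and with equal processing rates, in which the 1-stop heuristic is unstable. From every initial state there is a positive probability that all standard queues grow linearly, so the average cost is infinite.*

The two parts are proved in Appendices B and C. Table 1 evaluates the threshold.

*Table 1: The largest $\varepsilon$ for which stability is guaranteed when $K=h=1$ (rounded).*

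| | $\rho=0.1$ | $\rho=0.5$ | $\rho=0.9$ |
|---|---|---|---|
| $d=2$ | 4.5 | 0.5 | 0.056 |
| $d=4$ | 1.125 | 0.125 | 0.014 |
| $d=8$ | 0.070 | 0.0078 | 0.00087 |

The network in part (b) is a ring through the premium point, with the standard points at the ends of paths attached to it. The first standard point draws the server halfway around the ring. Before the server turns off, the second becomes more attractive and draws it a further quarter of the way, and so on.

After $d-1$ such stages, only a fraction of about $2^{1-d}$ of the ring remains. The premium point is then close enough to have the largest index, and the lap is completed without any standard job being processed. Part (a) shows that, with one premium point, no network can do more damage than this repeated halving.

### 4.3 Three reward rates

**Theorem 4.4. (Instability for every $K$.)** *Let $d\ge3$. Fix any rates $\lambda_i,\mu_i,\tau$ with $\rho<1$ and $\rho_d>2^{2-d}$, and any $\omega\in(2^{2-d},\rho_d)$. There are a tree and a number $\chi\in(0,1)$ with the following property. For every $\varepsilon\in(0,1]$ and every $K\ge1$, if*

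$$q_1=\dots=q_{d-2}=1+\varepsilon,\qquad q_{d-1}=1+\chi\varepsilon,\qquad q_d=1,$$

*then under the $K$-stop heuristic, from every initial state,*

$$\liminf_{t\to\infty}\frac{x_d(t)}t\ge\mu_d(\rho_d-\omega)>0\quad\text{almost surely.}$$

The proof is in Appendix D. Point $d$ is a *hub*, point $d-1$ is a *decoy* two edges away, and the other points lie at the ends of long paths from the hub. Rule 1 charges for a round trip, whereas Rule 2 charges for a one-way trip. A distant queue therefore becomes attractive under Rule 2 by the time it has roughly half the jobs it needs to call.

From then until it calls, the decoy pulls the server away from the hub and the distant queue sends it back. The $d-2$ distant queues run on widely separated time scales, and each removes about half of the hub's remaining service time.

Taking identical job types, so that $\rho_d=\rho/d$, gives the following.

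**Corollary 4.5.** *Suppose that $d\,2^{2-d}<\rho<1$. There is a homogeneous system on a tree, with $d$ demand points, traffic intensity $\rho$ and unit holding costs, with the following property. For every $\varepsilon>0$, some cost vector in $[1,1+\varepsilon]^d$ gives infinite average cost under every $K$-stop heuristic.*

For example, eight demand points suffice for all $\rho>1/8$. The tree does not depend on $\varepsilon$ or $K$. In the unperturbed system every $K$-stop heuristic is stable, and the perturbation raises the optimal cost by a factor of at most $1+\varepsilon$.

## 5 Conclusions

The stability guarantee for $K$-stop heuristics extends from identical job types to equal reward rates. For $K=1$ it extends further to two reward rates, but the worst-case tolerance is exponentially small in $d$. With three reward rates and $\rho>d\,2^{2-d}$ the worst-case tolerance is zero, whatever the value of $K$.

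The three-rate example exploits a disagreement between the two rules. The two-rate example does not, since there a moving server always heads for the best high-priority point. Corollary 4.2 removes both failures.

Our examples use long paths, so they do not conflict with the good performance that Tian and Shone observed on small networks. We have not determined the two-rate threshold for $K\ge2$, and we do not claim that the load condition in Theorem 4.4 is necessary.

## Appendices

## A Proof of Theorem 4.1

By Lemma 3.1(a), the server never leaves a non-empty demand point. Let $T(\mathbf x,s)=\sum_kT_k$, evaluated at $t=0$, and define

$$I(\mathbf x)=\max_s\frac{T(\mathbf x,s)}{\max\{\ell,1/2\}} .$$

In this maximum we also allow lists with $s_1=v$.

For fixed $s$, the function $T(\mathbf x,s)$ is affine in the queue lengths and in $\delta(v,s_1)$, with non-negative coefficients. A transition therefore changes it by a bounded amount. Also $\ell\le\bar\ell$, where $\bar\ell$ is $K$ times the diameter of the network. Considering the longest queue, we obtain

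$$I>0,\qquad |\mathbf x|/C\le I(\mathbf x)\le C(1+|\mathbf x|).$$

An arrival does not decrease $I$. A service completion decreases $\log I$ by $O(1/|\mathbf x|)$.

Suppose that $|\mathbf x|$ is large and Rule 2 applies. The index of the longest queue is close to the common reward rate $q$. By Lemma 3.1(b), the selected sequence $s^*$ maximizes the index $q/(1+\ell/(\tau T))$, and hence maximizes $T/\ell$. A list that starts at the empty point $v$ has the same value as its tail, or has value zero. Thus $s^*$ attains $I(\mathbf x)$.

The server's move reduces the length $\ell$ of $s^*$ by one, which divides $\max\{\ell,1/2\}$ by at least $1+1/\bar\ell$. It changes $T(\mathbf x,s^*)$ by a factor $1+O(1/|\mathbf x|)$. For large $|\mathbf x|$, the move therefore raises $\log I$ by at least $a=\frac12\log(1+1/\bar\ell)$.

Let $U=W-(a\tau)^{-1}\log I+C'$, with $C'$ large enough that $U\ge W/2$. Its upward jumps are bounded. Whether the server is moving or processing, $\mathcal GU\le\rho-1+O(1/|\mathbf x|)$. Lemma 2.1 now applies, and its hypotheses are unaffected by changing the policy at finitely many states. $\square$

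## B Proof of Theorem 4.3(a)

We first construct a function that records the progress made toward a group of demand points, even when the target changes. Its form is modeled on the Lovász extension of a set function (Lovász (1983)).

Let $J\subseteq D$ have $n$ elements. Let $z>0$ and $0<\zeta<1$ satisfy $r_jz\le\zeta$ for all $j\in J$. Put $\theta=(1-\zeta)^{-2}$ and $b_k=\theta(1+\theta)^{k-1}$, so that

$$b_k/\theta=(1+\theta)^{k-1}=1+\sum_{i<k}b_i . \tag{3}$$

With $J(u)=\{j\in J:w_j>u\}$, define

$$\Phi(\mathbf x)=\int_0^\infty b_{|J(u)|}\max_{j\in J(u)}(z-f_j)^+\,du ,$$

where the integrand is zero if $J(u)$ is empty.

**Lemma B.1.**

*(i) $\Phi$ is non-decreasing in every queue length, and $0\le\Phi\le b_nz\sum_{j\in J}w_j$.*

*(ii) If $v\in J$ and $w_v$ is reduced by $\Delta$, then $\Phi$ falls by at most $b_nz\Delta$.*

*(iii) A move along any edge lowers $\Phi$ by at most $((1+\theta)^n-1)/\tau$.*

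*(iv) Suppose that $j\ne v$ minimizes $f_j$ among the non-empty points of $J$, and that $f_j\le z$. Then a move along a shortest path to $j$ raises $\Phi$ by at least $1/\tau$.*

*Proof.* Adding jobs enlarges $J(u)$ and does not increase any $f_j$. The integrand is at most $b_nz$. This gives (i). In (ii), we have $f_v=0$ whenever $w_v>0$, so the integrand changes only on an interval of length $\Delta$.

For the other parts, relabel the non-empty points of $J$ so that $w_1\ge\dots\ge w_p>w_{p+1}:=0$. Then

$$\Phi=\sum_{i=1}^pb_i(w_i-w_{i+1})F_i,\qquad F_i=\max_{k\le i}(z-f_k)^+ .$$

Interpolate the move over $t\in[0,1/\tau]$, letting each $e_i$ change linearly from its old value to its new one. Each $e_i$ has slope $-1$, $0$ or $1$, and

$$0<\frac{\partial f_i}{\partial e_i}=\frac{(1-r_if_i)^2}{w_i}\le\frac1{w_i}.$$

Hence $F_i$ is $(1/w_i)$-Lipschitz in $t$, and the $i$th term of $\Phi$ is $b_i$-Lipschitz. Summing and using (3) gives (iii).

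For (iv), take an interior time $t$ at which all the $F_i$ are differentiable, and let $k$ minimize $f_k(t)$. Then

$$f_k(t)\le f_j(t)<f_j(0)\le\min\{z,f_k(0)\},$$

so $e_k$ has slope $-1$. For $i\ge k$ we have $F_i\ge z-f_k$, with equality at $t$. Therefore $F_i'(t)=-f_k'(t)\ge1/(\theta w_k)$. Since the $b_i$ increase,

$$\Phi'(t)\ge\frac{b_k}{\theta w_k}\sum_{i\ge k}(w_i-w_{i+1})-\sum_{i<k}b_i=\frac{b_k}\theta-\sum_{i<k}b_i=1 .$$

Integrating over $t$ completes the proof. $\square$

Let $H$ and $L$ be the sets of premium and standard points, and put $\gamma=\varepsilon\rho/(1-\rho)$. Either hypothesis of the theorem gives $\gamma\le1/2$. Hence $(1+\varepsilon)\rho<1$, and $r_j\varepsilon\le\gamma<1$ for all $j$. Let $\eta>0$ be small.

**Step 1: the targets in congested states.** The server never leaves a non-empty premium point. We claim that, outside a finite set of states, the target $j$ of a moving server is non-empty and one of the following holds:

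- **(P)** $j\in H$, $f_j\le\varepsilon$, and $j$ minimizes $f$ among the non-empty points of $H$.
- **(S)** $j\in L$, $f_j\le\eta$, $j$ minimizes $f$ among the non-empty points of $L$, and $f_i>\varepsilon$ for all non-empty $i\in H$.

From a non-empty standard point only premium points can call. For all of them, (1) reads

$$f_j\le\frac{\varepsilon(1-\rho)}{2(1+\varepsilon\rho)} . \tag{4}$$

So (P) holds under Rule 1.

Under Rule 2, the longest queue has index at least $1-O(1/|\mathbf x|)>(1+\varepsilon)\rho$. By Lemma 3.1(b), the target has the largest index, which is thus at least $1-O(1/|\mathbf x|)$.

The index of a premium point takes only finitely many values below 1, because the network is finite and the index tends to $1+\varepsilon$ as its queue grows. For large $|\mathbf x|$, a premium target therefore has index at least 1, which gives (P). A standard target has index below 1, which gives (S). Finally, an empty point has $f_j=1/r_j>\max\{\varepsilon,\eta\}$, so the target is non-empty.

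**Step 2: progress functions.** Let $\Phi_L$ be the function of Lemma B.1 with $J=L$, $z=\eta$ and $\zeta=\eta\rho/(1-\rho)$. Let $A=(1+\theta)^{d-h}$ for the corresponding $\theta$. Then $A\to2^{d-h}$ as $\eta\to0$.

If $h\ge2$, let $\Phi_H$ be the function with $J=H$, $z=\varepsilon$ and $\zeta=\gamma$, and let $B$ be the corresponding $b_h$. If $H=\{j\}$, take instead

$$\Phi_H=\big(\varepsilon w_j-(1-\varepsilon r_j)e_j\big)^+,\qquad B=1 .$$

In both cases $\Phi_H$ satisfies (i) and (ii) with $B\varepsilon$ in place of $b_nz$, and it vanishes in case (S). In case (P) no transition decreases it, and $\mathcal G\Phi_H\ge1$. For $h\ge2$ this follows from (i) and (iv). For $h=1$, arrivals contribute $\varepsilon r_j$ to the drift and the move contributes $1-\varepsilon r_j$.

If $v\in H$, let $\mathbf x^0$ be $\mathbf x$ with queue $v$ emptied, and set $\widetilde\Phi_H(\mathbf x)=\Phi_H(\mathbf x^0)+B\varepsilon w_v$. Otherwise set $\widetilde\Phi_H=\Phi_H$. By (i) and (ii),

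$$\Phi_H\le\widetilde\Phi_H\le B\varepsilon\sum_{j\in H}w_j .$$

The first inequality is an equality whenever the server is moving. At those states, therefore, $\mathcal G\widetilde\Phi_H\ge\mathcal G\Phi_H$.

Put $\Gamma=\Phi_L+A\widetilde\Phi_H$. Outside a finite set, the drifts have the following lower bounds.

| Server's activity | $\mathcal G\Phi_L$ | $\mathcal G\widetilde\Phi_H$ | $\mathcal G\Gamma$ |
|---|---|---|---|
| Moving, case (P) | $-(A-1)$ | $1$ | $1$ |
| Moving, case (S) | $1$ | $0$ | $1$ |
| Processing in $H$ | $0$ | $-B\varepsilon$ | $-AB\varepsilon$ |
| Processing in $L$ | $-A\eta/(1-\rho)$ | $0$ | $-A\eta/(1-\rho)$ |

The first two rows use (iii) and (iv). The third uses $\mathcal Gw_v=-1$. The fourth uses (ii), together with $b_{d-h}\le A$ and $\mu_v/(\mu_v-\lambda_v)\le1/(1-\rho)$. The same estimates show that the downward jumps of $\Gamma$ are bounded.

**Step 3: the Lyapunov function.** Let $\rho_H=\sum_{j\in H}\rho_j<\rho$ and

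$$U=W+AB\varepsilon\sum_{j\in H}\frac{x_j}{\mu_j}-\Gamma .$$

In all four rows of the table,

$$\mathcal GU\le-(1-\rho)+AB\varepsilon\rho_H+\frac{A\eta}{1-\rho}. \tag{5}$$

We claim that $2^{d-h}B\gamma\le1$. For $h=1$ this is the hypothesis. For $h\ge2$ we have $B\le2^{h-1}(1-\gamma)^{-2h}\le2^{h-1}/(1-2h\gamma)$, and the hypothesis states that $2^{d-1}\gamma\le1-2h\gamma$. This proves the claim. Since $\rho_H<\rho$, the right side of (5) is negative for small $\eta$.

The upper bounds on $\Phi_L$ and $\widetilde\Phi_H$ also give

$$U\ge\sum_{j\in H}\Big(1-\frac{AB\varepsilon\rho_j}{1-\rho_j}\Big)\frac{x_j}{\mu_j}+\sum_{j\in L}\Big(1-\frac{A\eta}{1-\rho_j}\Big)\frac{x_j}{\mu_j}.$$

All these coefficients are positive when the right side of (5) is negative. Lemma 2.1 completes the proof. $\square$

## C Proof of Theorem 4.3(b)

**Step 1: the system.** Let $m=d-1$. Points $1,\dots,m$ are standard and point $d$ is premium. Set $\tau=\mu_1=\dots=\mu_d=1$ and

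$$z=\min\{\varepsilon,(1-\rho)/\rho\}.$$

The hypothesis gives $2^{-m}<z\rho/(1-\rho)\le1$. We can therefore fix $\lambda_d<\rho$ such that

$$2^{-m}<zr_d<1. \tag{6}$$

For a large integer $n$, put

$$N=2^mn+1,\qquad g_j=2^{m-j}n,\qquad p_j=N-1-g_j,\qquad \Omega_j=(N+2)^{m-j}.$$

Then $p_0=0$ and $p_j-p_{j-1}=g_j$ for $1\le j\le m$. Take a ring with positions $0,\dots,N-1$ and place the premium point at position 0. Join standard point $j$ to position $p_j$ by a path, called *tail $j$*, of length

$$(N+\tfrac12)\Omega_j-g_j-\tfrac12 .$$

This is a positive integer because $\Omega_j$ is odd.

Choose the standard arrival rates so that $r_j=a\Omega_j$, where $a>0$ is determined by $\sum_{j\le m}\lambda_j=\rho-\lambda_d$. Then $a\ge(\rho-\lambda_d)/(m\Omega_1)$. In particular, $1/\lambda_m=1+1/a$ is bounded by a polynomial in $n$.

**Step 2: the preferred standard point.** Let $k_j(v)=\delta(v,j)/\Omega_j$. For a ring position $p$, let $j(p)$ be the largest $j\le m$ with $p\ge p_{j-1}$. On tail $m$, put $j(v)=m$. With $\sigma=(N+2)^{-m}$, we claim that on the ring and on tail $m$,

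$$k_i(v)\ge(1+\sigma)\,k_{j(v)}(v)\qquad\text{for all standard }i\ne j(v). \tag{7}$$

On the ring,

$$k_i(p)-(N+\tfrac12)=\frac{\delta(p,p_i)-g_i-\frac12}{\Omega_i}, \tag{8}$$

and $\delta(p,p_i)\le g_i$ exactly when $p\ge p_{i-1}$. For $i=j:=j(p)$, expression (8) is at most $-1/(2\Omega_j)$. For $i>j$ it is at least $1/(2\Omega_i)$. For $i<j$ it is at least $-N/(2\Omega_i)$, while $-1/(2\Omega_j)\le-(N+2)/(2\Omega_i)$.

In both cases $k_i-k_j\ge1/\Omega_1$. Since $k_j<N+2$, this proves (7) on the ring. Moving down tail $m$ decreases $k_m$ and increases the other $k_i$, so (7) holds there too.

If $p<p_m$, then $0<p_{j(p)}-p<N/2$. The shortest path from $p$ to point $j(p)$ therefore begins with the step to $p+1$. From $p_m$ it leads down tail $m$.

**Step 3: a reference rule.** Consider the following rule on the ring and tail $m$.

- At the premium point, process jobs while there are any.
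- At point $m$, process jobs unless the premium point calls. If it calls, move toward it.
- In all other cases, move toward the premium point if $v\ne d$ and $f_d\le z$, and toward $j(v)$ otherwise.

The 1-stop heuristic agrees with this rule whenever all standard queues are sufficiently long and

$$\max_{j\le m}\frac{w_j}{\Omega_j}\le\Big(1+\frac\sigma2\Big)\min_{j\le m}\frac{w_j}{\Omega_j}. \tag{9}$$

The first two cases follow from Lemma 3.1(a). For the third, note that $1/f_j=(w_j/\Omega_j)/k_j(v)+r_j$. By (7) and (9), point $j(v)$ has the largest standard index. It has high priority, and its index tends to 1 from below as the queues grow.

The premium point has high priority exactly when $f_d\le(1-\rho)/\rho$. Its index is at least 1 exactly when $f_d\le\varepsilon$, and otherwise takes one of finitely many values below 1. So it is the target exactly when $f_d\le z$.

**Step 4: standard jobs are rarely processed.** Run the reference rule as if queue $m$ were inexhaustible. Then $(v,x_d)$ is a Markov chain. Divide its path into cycles at its entrances to the state in which the server is at the empty premium point. A cycle has mean length at least $1/(1+\lambda_d)>1/2$.

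Once the server moves toward the premium point with $f_d\le z$, this inequality persists until it gets there. By (4), a call also implies $f_d\le z$. A cycle therefore contains a bounded number of moves, at most one stay at $m$, and one clearing of the premium queue. Point $m$ is at distance $O(n)$ from the premium point, so a stay there ends after at most $O(n)$ premium arrivals. Thus cycles have finite mean, and a stay at $m$ yields $O(n)$ completions in expectation.

To enter tail $m$, the server must reach $p_m$ with $f_d>z$. Position $p_m$ is within distance $n+1$ of position 0, so this requires

$$x_d<\lambda_d(n+1)\Big(\frac1{zr_d}-1\Big).$$

The server reaches position 1 with $x_d=0$. The number of premium arrivals during $p_m-1$ further moves is a sum of $p_m-1$ independent geometric variables of mean $\lambda_d$. By (6),

$$\lim_{n\to\infty}\frac{p_m-1}{n+1}=2^m-1>\frac1{zr_d}-1 .$$

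A Chernoff bound shows that, for large $n$, a cycle enters tail $m$ with probability at most $e^{-n/C}$, where $C$ does not depend on $n$.

By the renewal-reward theorem, completions at $m$ have an almost sure long-run rate $\nu=O(ne^{-n/C})$. Both $1/\sigma$ and $1/\lambda_m$ are polynomially bounded in $n$. We may therefore fix $n$ such that $\nu/\lambda_m\le\sigma/4$.

**Step 5: divergence.** Under the reference rule, the net change in $w_j/\Omega_j$ over $[0,t]$ is almost surely $a_jt+o(t)$. Here $a_j=a$ for $j<m$, and $a_m=a(1-\nu/\lambda_m)$. Since $a/a_m<1+\sigma/2$, we can choose $0<\eta<a_m$ such that

$$(a+\eta)/(a_m-\eta)\le1+\sigma/2 .$$

There is an $M$ such that, with probability at least $1/2$, every one of these net changes stays within $M+\eta t$ of $a_jt$ for all $t$.

Start with the server at the empty premium point and with each $w_j/\Omega_j$ as close as possible to $a_jt_0$. If $t_0$ is large, then on the event above,

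$$|w_j(t)/\Omega_j-a_j(t+t_0)|\le\eta(t+t_0)\qquad\text{for all }t\ge0\text{ and }j\le m .$$

The standard queues then remain long and (9) always holds. When both are driven by the same Poisson clocks, the heuristic and the reference rule coincide forever on this event. All standard queues grow linearly.

Finally, such a starting state can be reached from any state with positive probability. First let enough premium jobs arrive to make the premium point the target from every other node. Then let the server travel there and empty it. Then let the required standard jobs arrive, with $t_0$ large. Fatou's lemma shows that the average cost is infinite. $\square$

## D Proof of Theorem 4.4

**Step 1: the tree and its thresholds.** Let $m=d-2$. Call points $1,\dots,m$ premium, point $d-1$ the decoy and point $d$ the hub. Since $\omega>2^{-m}$, we can choose $\chi\in(0,1)$ and $\alpha$ such that

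$$\alpha_0:=\frac{1+\chi}{2(1-\chi)}<\alpha<1,\qquad \alpha^m<\omega .$$

Join the hub to the decoy by a path of two edges, with middle node $u$. Join the hub to premium point $i$ by a path of length $R^i$, where $R$ is a large integer. The nodes of this path other than the hub form *leg $i$*. In this proof, constants denoted by $C$ do not depend on $R$, $\varepsilon$ or $K$.

Let $z$ be the right side of (4). Premium point $i$ calls from the hub exactly when

$$x_i\ge n_i:=\Big\lceil(\mu_i-\lambda_i)\frac{R^i}\tau\Big(\frac1z-r_i\Big)\Big\rceil .$$

Let $n_0$ be the least queue length at which the decoy calls from the hub. For $\varepsilon\le1$ we have $2/\varepsilon\le1/z-r_i\le4/(\varepsilon(1-\rho))$. The same calculation applies to the decoy, with $\chi\varepsilon$ in place of $\varepsilon$. Hence

$$\frac{R^i}{C\varepsilon}\le n_i\le\frac{CR^i}\varepsilon\quad(1\le i\le m),\qquad n_0\le\frac C\varepsilon . \tag{10}$$

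Put $a_i=\lfloor\alpha n_i\rfloor$ for $1\le i\le m$.

**Step 2: the decoy is blocked.** We claim that the following holds for large $R$, uniformly in $\varepsilon$ and $K$.

> If the server is at $u$ and $x_i\ge a_i$ for some premium $i$, then it moves toward the hub.

Let $\bar q=\rho(1+\varepsilon)+(1-\rho)(1+\chi\varepsilon)$. The index of $(i)$ exceeds $\bar q$ when

$$f_i<z':=(1-\chi)\varepsilon(1-\rho)/\bar q .$$

Since $\bar q\le(1+\chi)(1+\varepsilon\rho)$, we have $1/z'\le\alpha_0/z$, and so $1/z'-r_i\le\alpha_0(1/z-r_i)$. As $\delta(u,i)=R^i+1$, the index exceeds $\bar q$ whenever $x_i>\alpha_0(1+1/R)n_i$. For large $R$, this follows from $x_i\ge a_i$ and (10).

Now $\bar q>\rho q_{\max}$. By Lemma 3.1(b), the selected sequence $s$ has the largest index of all, and this index exceeds $\bar q$.

Suppose that $s_1$ is the decoy. The decoy alone has index below $1+\chi\varepsilon<\bar q$, so $s'=(s_2,\dots,s_{|s|})$ is non-empty. The route from the decoy to $s_2$ passes through $u$. Following $s$ is therefore the same as following $s'$ after an idle time $t=2/\tau+T_1$, apart from an extra reward of at most $(1+\chi\varepsilon)t$.

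Write $\Pi=\Pi(s')$. By (2), the denominator of the index of $s$ exceeds that of $s'$ by $t/\Pi$. The numerator exceeds that of $s'$ by at most

$$(1+\chi\varepsilon)t+(1+\varepsilon)(1/\Pi-1)t\le\bar q\,t/\Pi ,$$

where we used $\Pi\ge1-\rho$. The index of $s$ is thus at most a weighted average, with positive weights, of $\bar q$ and the index of $s'$. Since it exceeds $\bar q$, the index of $s'$ must be larger still, a contradiction. Every other target is reached through the hub, which proves the claim.

**Step 3: counting arrivals.** Suppose that the hub is initially non-empty, and let $t_*$ be the first time it empties. This step concerns times up to $t_*$. Let $A_i(t)$ count the arrivals at $i$ during $(0,t]$. We classify an arrival by the state just before it.

Call premium point $i$ *short* if $x_i<a_i$ and the server is not on leg $i$. By Lemma 3.1(a), the server can enter leg $i$ only when $x_i\ge n_i$. A spell during which $i$ is short therefore ends only when an arrival raises $x_i$ to $a_i$, and it contains at most $a_i$ arrivals at $i$. Before another spell begins, the server must enter leg $i$. This requires at least $n_i-a_i$ further arrivals.

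Consider a time interval that meets $k$ such spells. Suppose it contains $X$ arrivals at $i$ that find $i$ short and $Y$ that do not. Then $X\le ka_i$ and $Y\ge(k-1)(n_i-a_i)$. Eliminating $k$ gives

$$X\le\alpha(X+Y)+a_i. \tag{11}$$

For $1\le i\le m$, let $Z_i$ be the indicator that $i,\dots,m$ are all short, and let $Z_{m+1}=1$. Within $[0,t]$, each of the sets $\{Z_i=1\}$ and $\{Z_i=0\}$ consists of at most

$$M_i(t)=1+\sum_{k=i}^m\Big(1+\frac{A_k(t)}{n_k-a_k}\Big)$$

intervals. Applying (11) on each interval of $\{Z_{i+1}=1\}$, we obtain

$$\int_0^tZ_i(s-)\,dA_i(s)\le\alpha\int_0^tZ_{i+1}(s-)\,dA_i(s)+a_iM_{i+1}(t). \tag{12}$$

Next let $Z_0$ be the indicator that the server is at the hub, $x_{d-1}<n_0$ and $Z_1=0$. If the server is at $u$ and $Z_1=0$, then $x_i\ge a_i$ for some premium $i$. By Step 2, a server that has visited the hub during an interval of $\{Z_1=0\}$ cannot reach the decoy in the rest of that interval. The decoy's queue then does not decrease, so at most $n_0$ of its arrivals in the interval find $Z_0=1$. Hence

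$$\int_0^tZ_0(s-)\,dA_{d-1}(s)\le n_0M_1(t). \tag{13}$$

The server processes jobs at the hub only when the decoy does not call. At such times $Z_0+Z_1=1$.

**Step 4: from arrivals to time.** Consider the processes $A_i$, the integrals in (12) and (13), and the number of completions at the hub. Subtract from each its compensator; for example, subtract $\lambda_i\int_0^tZ_i\,ds$ from the left side of (12). This gives finitely many martingales, each with second moment at most $Ct$ at time $t$.

Apply Doob's inequality on the intervals $[0,2^kt_0]$, $k\ge0$. For any $\eta>0$, the event

$$E(t_0)=\{\text{all these martingales are at most }\eta(t+t_0)\text{ in absolute value for all }t\}$$

has probability at least $1-C/(\eta^2t_0)$, uniformly in the initial state.

Put $y_i(t)=\int_0^tZ_i\,ds$. By (10), $a_i/(n_k-a_k)\le C/R$ for $k>i$, and $n_0/(n_k-a_k)\le C/R$ for $k\ge1$. On $E(t_0)$ and for $t\le t_*$, inequalities (12) and (13) give

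$$y_i(t)\le\alpha\,y_{i+1}(t)+\frac{Ct}R+\Delta(t)\quad(1\le i\le m),\qquad y_0(t)\le\frac{Ct}R+\Delta(t).$$

Here $\Delta(t)=C'(1+\eta(t+t_0))$. The constant $C'$ may depend on $R$ and $\varepsilon$, but not on $\eta$, $t_0$ or the initial state. Since $y_{m+1}(t)=t$, the time spent processing at the hub is at most

$$y_0(t)+y_1(t)\le\Big(\alpha^m+\frac{(m+1)C}R\Big)t+(m+1)\Delta(t).$$

Fix $R$ so large that the coefficient in parentheses is less than $\omega$. This fixes the tree, independently of $\varepsilon$ and $K$. Given $\varepsilon$, choose $\eta$ small enough that, on $E(t_0)$,

$$x_d(t)\ge x_d(0)+\mu_d(\rho_d-\omega)t-B(t_0)\qquad\text{for all }t\le t_*, \tag{14}$$

where $B(t_0)$ does not depend on the initial state.

**Step 5: almost sure divergence.** Fix $t_0$ such that $\mathbb P(E(t_0))\ge1/2$. By (14), from any state with $x_d>B(t_0)$ the hub never empties with probability at least $1/2$.

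Each transition is an arrival at the hub with probability bounded away from zero. The set $\{x_d>B(t_0)\}$ is therefore reached almost surely from every state. Begin a trial when it is reached, and end the trial if the hub empties. By the strong Markov property, almost surely some trial lasts forever.

For each trial, the corresponding event $E(t_0')$ occurs for some $t_0'$ almost surely. Applying (14) with this $t_0'$ to the trial that lasts forever gives $\liminf_{t\to\infty}x_d(t)/t\ge\mu_d(\rho_d-\omega)$. $\square$
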